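# Learning Functions of Halfspaces With Unreliable Boundary Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show how to learn an arbitrary Boolean function of a constant number of halfspaces, under any distribution, from a teacher who is dependable only on those cells of the hyperplane arrangement in which examples occur. The class includes all threshold and ReLU networks with a constant number of units. If the teacher may answer "don't care" on the other cells, our algorithm runs in polynomial time. If the teacher may lie there, we use polynomially many examples and queries, and quasi-polynomial time. The queries are non-adaptive, and each is a weighted average of a constant number of examples.

These results give algorithms for the same class in the boundary query models of Blum, Chalasani, Goldman and Slonim, who learned the intersection of two halfspaces. We need the examples to avoid a somewhat larger region than the one where queries are unreliable. The region may be exponentially thin, and the target need not be convex or in general position.

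## 1 Introduction

Query algorithms for neural networks typically locate each hidden unit by searching for points on the decision boundary. Lang and Baum [13] found that human teachers cannot classify such points. Blum, Chalasani, Goldman and Slonim [4] turned this observation into a learning model, in which queries within distance $r$ of the boundary may be mishandled and random examples never fall there. They learned the intersection of two halfspaces in this model. They asked about more halfspaces, and about general methods for coping with such queries.

The networks that prompted the model are much less regular than an intersection. Their positive region can have many components, and can contain slabs so thin that the teacher is free to conceal them almost entirely. A hyperplane can also be surrounded by other parts of the boundary, so that no query near it needs a correct answer. In general, then, the learner cannot hope to find the hidden units.

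In this paper we show that it does not have to. The hyperplanes cut space into cells, one for each activation pattern. We require the teacher to be right only on the patterns that *occur in the data*. Such a teacher need not reveal any hyperplane, since no two of these cells need share a facet.

Our approach is as follows. Any two cells are separated by a hyperplane. The obstacle to combining these separators into one low-degree polynomial is that the distances from the examples to the hyperplanes range over many orders of magnitude. We use queries to sort the examples by order of magnitude. To do so we average a few positive examples with a few negative ones, and see at which weights the positive side wins. The teacher can spoil most of these measurements, but a fixed-point argument shows that enough of them survive.

Our contributions are: (1) a polynomial-time algorithm for a teacher who may abstain outside the occupied cells, (2) a quasi-polynomial-time algorithm for a teacher who may lie there, and (3) the following results for any Boolean function of $k$ halfspaces, with $k$ and $\gamma>0$ constant.

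| Queries within $r$ of the boundary | No examples within | Time |
|---|---|---|
| may get "don't care" | $(1+\gamma)r$ of the boundary | polynomial |
| may be answered wrongly | $(1+\gamma)r$ of the boundary | quasi-polynomial |
| may be answered wrongly | $34k^{5/2}r$ of the boundary | polynomial |
| may be answered wrongly | $r$ of any of the $k$ hyperplanes | polynomial |

In every case the numbers of examples and queries are polynomial.

## 2 Definitions

### 2.1 Standard Learning Models

In the PAC model the learner receives examples $x\in R^n$ drawn from an unknown distribution $D$ and labeled by the target $f$. With probability at least $1-\delta$ it must output an efficiently evaluable hypothesis whose error under $D$ is at most $\epsilon$. The learner may make membership queries, but its hypothesis may not.

Following [4], the *distance to the boundary* of $x$ is the infimum of $\|x-y\|_2$ over all $y$ with $f(y)\ne f(x)$. The *boundary region of radius $r$* consists of the points for which this distance is at most $r$. An *unreliable boundary query* (UBQ) oracle may answer incorrectly in this region. An *incomplete boundary query* (IBQ) oracle never answers incorrectly, but may say "don't care" in this region. Both give the correct label elsewhere.

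A *function of $k$ halfspaces* is a concept whose value at $x$ is determined by which of $k$ given halfspaces contain $x$. A feed-forward network of $s$ threshold or ReLU units, with a threshold output unit, is a function of at most $2^s$ halfspaces. Indeed, the input to each unit is affine once we fix which of the earlier units are active.

### 2.2 Cell Teachers

Let $u_1,\dots,u_q$ be unknown affine functions on $R^n$. A *cell* is the set of all points on which $(u_1,\dots,u_q)$ has a given sign pattern in $\{-,0,+\}^q$. Cells are convex, and there are at most $3^q$ of them. The target $f$ is any concept that is constant on each cell. A cell is *occupied* if it has positive probability under $D$.

A *cell teacher* answers $f(y)$ whenever $y$ lies in an occupied cell. At other points, an *incomplete* cell teacher answers either $f(y)$ or "don't care", and an *unreliable* cell teacher answers arbitrarily. The teacher may see the sample and all of our queries before choosing its answers.

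An instance has *precision* $b\ge2$ if every $x$ in the support of $D$ has integer coordinates of absolute value at most $2^b$, and each $|u_j(x)|$ is either $0$ or lies in $[1,2^b]$. Thus $b_0$-bit integer weights and examples give precision $O(b_0+\log n)$.

The learner knows $q$ and $b$, and we treat $q$ as a constant. "Polynomial" means polynomial in $n$, $b$, $1/\epsilon$ and $\log(1/\delta)$. Hidden constants and exponents may depend on $q$. Logarithms are base 2.

We use two results of Blumer et al. [5]. First, for a class of VC-dimension $V$, a sample of size $O(\frac1\epsilon(V\log\frac2\epsilon+\log\frac2\delta))$ ensures, with probability $1-\delta$, that every consistent hypothesis in the class has error at most $\epsilon$. Second, unions of $t$ concepts from such a class have VC-dimension at most $2Vt\log(3t)$. Our hypotheses are unions of sets $\{x:p(x)>0\}$, where $p$ is a polynomial of constant degree $d$. These sets have VC-dimension at most $(n+1)^d$.

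## 3 Related Work

Baum [2] gave query algorithms for intersections of halfspaces and for small threshold networks, under restrictions on the target or the distribution. Kwek and Pitt [12] learn intersections of any number of halfspaces, and unions of well-separated polyhedra, under any distribution. Both works assume correct answers arbitrarily close to the boundary.

The algorithm of Blum et al. [4] tolerates a UBQ oracle, but relies on a reflection argument for a single quadrant. For that class it needs no extra clearance, and its number of queries does not depend on $b$. Sharma [16] handles arbitrary answers near a single hyperplane. Diakonikolas et al. [7] use queries to learn functions of $k$ halfspaces despite adversarial labels, but under the Gaussian distribution. For arbitrary distributions and unrestricted adversarial labels, Feldman [8] showed that membership queries do not help.

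We know of no earlier algorithm for general functions of $k$ halfspaces that uses either boundary oracle to improve on passive learning. Without queries, Alman, Patel and Servedio [1] learn this class in time $2^{\sqrt n(\log n)^{O(k)}}$. For intersections with relative margin $\rho$, Klivans and Servedio [10] obtain time $(k/\rho)^{\tilde O(k\log(1/\rho))}$, and Patel and Vempala [15] obtain $2^{O(\sqrt{n\log(1/\rho)\log k})}$, up to factors polynomial in $n,k,1/\epsilon,1/\rho$. In our setting $\rho$ may be $2^{-b}$. Sherstov [17] showed that even an intersection of two halfspaces can require a sign-representing polynomial of degree $\Omega(n)$, so our use of many polynomials is essential.

Several of our tools are familiar. Combining separators through rational functions is due to Beigel, Reingold and Spielman [3], and was applied to learning by Klivans, O'Donnell and Servedio [9]. Lemma 3 is related to separation in tropical convexity [6], and its proof uses a classical covering lemma of Sperner–KKM type [11]. Our extension sets resemble the neighborhoods used in approximate graph coloring [18]. Lemma 6 combines a hybrid argument with the sampling of a minimax strategy, as in [14].

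## 4 Separating Cells With Polynomials

Both algorithms begin by drawing $m$ examples. Let $P$ be the set of positive examples and $N$ the set of negative ones. Let $c$ be the least even integer with $2^{c/2}\ge16q$, and put
$$L=q^3,\qquad B=(q+1)(b+6)+cL.$$
A *blend* is a weighted average of at most $2q$ sample points, with repetition allowed. Before normalization each weight is $2^t$ for an integer $t\in[-B,B]$, which we call the *exponent* of that point. Both algorithms query every blend once and make no other queries. This is $(mb)^{O(1)}$ queries in all.

Two finite sets $X,Z$ are *$d$-apart* if there are everywhere positive polynomials $p,p'$ of degree at most $d$ such that $p/p'\ge2$ on $X$ and $p/p'\le1/2$ on $Z$. This relation is symmetric and passes to subsets. We say simply *apart* when $d$ is bounded by a function of $q$. If $X$ and $Z$ are $d$-apart, then $p-p'$ is positive on $X$ and negative on $Z$. For constant $d$, linear programming finds such a separating polynomial in polynomial time.

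**Lemma 1** *Let $u,u'$ be affine functions and let $\theta>0$.*

*(a) Suppose $X=X_1\cup\dots\cup X_s$ and $Z=Z_1\cup\dots\cup Z_s$, and each $X_i$ is $d$-apart from each $Z_j$. Then $X$ and $Z$ are $ds^2\lceil\log 2s\rceil$-apart.*

*(b) Suppose $|u|\ge\theta|u'|$ on $X$, while $u'\ne0$ and $|u|\le\theta|u'|/4$ on $Z$. Then $X$ and $Z$ are $2$-apart.*

*(c) Suppose $\theta\le u\le2\theta$ on $X$ and $u\le0$ on $Z$. Then $X$ and $Z$ are $2$-apart.*

**Proof:** (a) Let $R_{ij}$ be the ratio for $X_i$ and $Z_j$, and let $t=\lceil\log2s\rceil$. The function $\sum_i(\sum_jR_{ij}^{-t})^{-1}$ is at least $2^t/s\ge2$ on $X$ and at most $s2^{-t}\le1/2$ on $Z$. It is a ratio of positive polynomials of degree at most $ds^2t$.

(b) Use $4(u^2+\eta)/(\theta^2u'^2+\eta)$ for sufficiently small $\eta>0$.

(c) Use $\theta^2/((u-3\theta/2)^2+\theta^2/4)$. □

Part (c) explains what the queries are for. If a group of examples all have the same order of magnitude in just one separating function, then the group is apart from the entire opposite cell.

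We now fix some notation. Let $C$ be an occupied positive cell and $C'$ an occupied negative cell. Let $X\subseteq P\cap C$ and $Z=N\cap C'$. If some $u_j$ vanishes on exactly one of the two cells, then $X$ and $Z$ are apart by Lemma 1(b), with $u'=1$ and $\theta=1$.

Otherwise we call the cells *opposed*. In this case renumber the functions so that $u_1,\dots,u_h$ have strictly opposite signs on $C$ and $C'$, and the rest have equal signs. Here $1\le h\le q$. For $y\in X\cup Z$, $j\le h$ and $w\in W=\{0,\dots,q(b+6)\}^h$, define
$$a_j(y)=\lfloor\log|u_j(y)|\rfloor\in\{0,\dots,b\},\qquad H_w(y)=\max_{j\le h}\,(a_j(y)+w_j).$$
We call $H_w(y)$ the *height* of $y$. For fixed $w$ it takes at most $b+1$ values, all in $[0,(q+1)(b+6)]$. The *deficit* of $y$ in coordinate $j$ is $H_w(y)-a_j(y)-w_j$. Let $X_j(w)$ and $Z_j(w)$ be the sets of points of $X$ and of $Z$ whose deficit in coordinate $j$ is at most $5$.

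We first identify some queries that every cell teacher must answer correctly.

**Lemma 2** *Let $x_j\in X_j(w)$ and $z_j\in Z_j(w)$ for $j=1,\dots,h$. Consider a blend in which $z_j$ has exponent $-H_w(z_j)$ and $x_j$ has exponent $t_j-H_w(x_j)$. If all $t_j\ge c$, it lies in $C$. If all $t_j\le-c$, it lies in $C'$.*

**Proof:** For $i>h$, all the points have the same sign in $u_i$, and so does their average.

Let $i\le h$. For every $y\in X\cup Z$, the number $2^{w_i-H_w(y)}|u_i(y)|$ is less than $2$. It is at least $2^{-5}$ if $y$ has deficit at most $5$ in coordinate $i$. Measure contributions to the weighted sum of $u_i$ in units of $2^{-w_i}$. The $z_j$ together contribute a magnitude in $[2^{-5},2q)$, and the $x_j$ contribute with the opposite sign. If all $t_j\ge c$, the $x_j$ contribute at least $2^{c-5}\ge2q$. If all $t_j\le-c$, they contribute less than $2q2^{-c}\le2^{-5}$. □

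For a given $w$, these queries will let us deal with one coordinate $j$, but the teacher decides which one. The next lemma finds a place where all coordinates can be dealt with at once.

**Lemma 3** *Suppose that at each $w\in W$ a nonempty set of coordinates is declared* settled, *and that this set includes every $j$ with $X_j(w)=\emptyset$. Then there are $w^1,\dots,w^h\in W$ and a partition $X=X^1\cup\dots\cup X^h$ such that, for every $j$:*

1. *$j$ is settled at $w^j$, and $X^j\subseteq X_j(w^j)$;*
2. *if $Z_j(w^j)=\emptyset$, then $X^j$ and $Z$ are apart.*

**Proof:** Let $\Delta=\{\omega\in R^h:\omega\ge0,\ \sum_j\omega_j=h(b+6)\}$. Let $F_j$ be the closure of the set of $\omega\in\Delta$ such that $j$ is settled at $\lfloor\omega\rfloor$. The sets $F_j$ cover $\Delta$. If $\omega_j=0$, then some $\omega_i\ge b+6$, so at $\lfloor\omega\rfloor$ every point has deficit at least $6$ in coordinate $j$. Hence $\omega_j=0$ implies $\omega\in F_j$.

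We claim that the $F_j$ have a common point. If not, define
$$\phi_j(\omega)=h(b+6)\,\frac{\mathrm{dist}(\omega,F_j)}{\sum_i\mathrm{dist}(\omega,F_i)}.$$
By Brouwer's theorem there is an $\omega\in\Delta$ with $\omega_{j+1}=\phi_j(\omega)$ for all $j$, where indices are taken modulo $h$. This $\omega$ lies in some $F_j$, so $\omega_{j+1}=0$. Then $\omega\in F_{j+1}$, so $\omega_{j+2}=0$, and so on. Thus $\omega=0$, a contradiction.

Let $\omega^*$ be a common point and let $w=\lfloor\omega^*\rfloor$. For each $j$ there is a $w^j\in W$ at which $j$ is settled, with $\|w^j-w\|_\infty\le1$. Deficits at $w$ and at $w^j$ differ by at most $2$. Put each $x\in X$ into a part $X^j$ such that, at $w$, it has deficit $0$ in coordinate $j$. This gives property 1.

Suppose $Z_j(w^j)=\emptyset$. Then at $w$ every $z\in Z$ has deficit at least $4$ in coordinate $j$. Let $Z^i$ be the set of points of $Z$ that have deficit $0$ in coordinate $i$ at $w$. Then
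$$a_j-a_i\ge w_i-w_j\ \text{ on }X^j,\qquad a_j-a_i\le w_i-w_j-4\ \text{ on }Z^i.$$
So $|u_j/u_i|$ exceeds $2^{w_i-w_j-1}$ on $X^j$ and is less than $2^{w_i-w_j-3}$ on $Z^i$. Lemma 1(b) shows that $X^j$ is apart from each $Z^i$, and Lemma 1(a) gives property 2. □

## 5 Learning From an Incomplete Cell Teacher

The algorithm repeatedly finds a block of $M$ positive examples that one polynomial separates from all of $N$. We choose $M$ and $m$ at the end of the section.

A *test* consists of an integer $1\le h\le q$, negative examples $z_1,\dots,z_h$ with exponents, and integers $e_1,\dots,e_h\in[-(q+1)(b+6),0]$. Given positive examples $x_1,\dots,x_h$ and $s\in\{1,\dots,L\}^h$, form two blends of the $x_i$ and the $z_i$:

- in the *upper* blend, $x_i$ has exponent $e_i+cs_i$;
- in the *lower* blend, $x_i$ has exponent $e_i+cs_i-c(L+1)$.

The tuple $(x_1,\dots,x_h)$ *passes* if, for every $s$, the teacher calls the upper blend positive and the lower blend negative.

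Fix a test, a set $Y\subseteq P$ and an integer $K\ge1$. A tuple in $Y^h$ is *rich* if it passes. For a shorter tuple $\tau$, let $E(\tau)$ be the set of $x\in Y$ such that $\tau$ followed by $x$ is rich. We call $\tau$ rich if $|E(\tau)|\ge K$, and we then call $E(\tau)$ a *$K$-extension set* of $Y$. The $K$-extension sets for all tests can be listed in time $(mb)^{O(1)}$.

Let $\kappa=9^qq(b+1)$ and $K_i=(2\kappa M)^{3^q+1-i}$. Let $d\ge2$ be the constant degree supplied by the proof below. The algorithm is as follows.

> While at least $K_0$ positive examples are uncovered, do the following.
>
> 1. Build a tree of sets, of depth at most $3^q$. The root consists of $K_0$ uncovered positive examples. A node $Y$ at depth $i<3^q$ has one child for each $K_{i+1}$-extension set of $Y$, consisting of any $K_{i+1}$ points of that set.
> 2. Divide each node arbitrarily into blocks of size $M$. By linear programming, find a block and a polynomial of degree at most $d$ that is positive on the block and negative on $N$. Keep the polynomial and mark the block as covered.
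>
> For each remaining positive example $x$, keep the polynomial $y\mapsto\frac12-\|y-x\|^2$. The hypothesis predicts positive exactly when some kept polynomial is positive.

**Theorem 1** *For every constant $q$, this algorithm PAC-learns from an incomplete cell teacher in polynomial time.*

We begin by showing that a tuple cannot pass unless one of its members is useful, no matter which cells its members come from.

**Lemma 4** *Consider a test whose negative examples all lie in one cell $C'$. There is a set $G\subseteq P$, apart from $N\cap C'$, such that every passing tuple has a member in $G$.*

**Proof:** Let $U_j$ be the sum of the values $u_j(z_i)$, weighted as in the test. It has the sign that $u_j$ has on $C'$. Put $x\in P$ into $G$ if either of the following holds.

- For some $j$, exactly one of $u_j(x)$ and $U_j$ is zero.
- For some $i$, and some $j$ with $U_j\ne0$, we have $2^{-c(L+1)}\le-2^{e_i}u_j(x)/U_j\le2^{c(L+1)}$.

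Points of the first kind form at most $q$ sets to which Lemma 1(b) applies. Points of the second kind form at most $2c(L+1)q^2$ sets to which Lemma 1(c) applies. By Lemma 1(a), $G$ is apart from $N\cap C'$.

Now suppose that none of $x_1,\dots,x_h$ lies in $G$. If $U_j=0$, then $u_j$ vanishes on all the upper and lower blends. For the other $j$, the numbers $\beta_{ij}=2^{e_i}u_j(x_i)/U_j$ are nonzero.

Choose $s$ so that, for each such $j$, any two of the $h$ magnitudes $2^{cs_i}|\beta_{ij}|$ differ by a factor of at least $2^{c/2}$. This is possible because there are fewer than $q^3=L$ requirements, and each excludes at most a $1/L$ fraction of the vectors $s$.

At either blend for this $s$, the value $u_j/U_j$ is a positive multiple of
$$1+\sum_i2^{t_i}\beta_{ij},\tag{1}$$
where $t_i=cs_i$ for the upper blend and $t_i=cs_i-c(L+1)$ for the lower one. In both cases $|t_i|\le cL$. The same index $i$ maximizes $2^{t_i}|\beta_{ij}|$ for both blends, and the other $h-1$ magnitudes total at most $1/16$ of this maximum. Since $x_i\notin G$, there are three cases.

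Case 1. Suppose $\beta_{ij}>0$. Then the positive terms of (1) outweigh the negative terms by a factor of at least $16$.

Case 2. Suppose $-2^{-c(L+1)}<\beta_{ij}<0$. Then the negative terms have total magnitude at most $\frac{17}{16}2^{-c}\le\frac18$, while the positive terms total at least $1$.

Case 3. Suppose $\beta_{ij}<-2^{c(L+1)}$. Then term $i$ has magnitude $A>2^c$, while the positive terms total at most $1+A/16\le A/8$.

In each case the terms of one sign outweigh those of the other by a factor of at least $8$, and the winning sign is the same for both blends. Hence the two blends lie in the same cell and have the same label. An incomplete teacher cannot call one positive and the other negative, so the tuple does not pass. □

**Lemma 5** *Let $Y\subseteq P$ and $K\ge1$. Let $C'$ be an occupied negative cell, and let $Z=N\cap C'$. Then at least one of the following holds:*

*(i) some $K$-extension set of $Y$ is apart from $Z$;*

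*(ii) after deleting at most $3^qq(b+1)K$ points, $Y$ is apart from $Z$.*

**Proof:** For each occupied positive cell $C$ opposed to $C'$, let $X=Y\cap C$. Declare $j$ settled at $w$ if $|X_j(w)|<(b+1)K$ or $Z_j(w)=\emptyset$.

Suppose first that for some $C$ and $w$ no coordinate is settled. For each $j$, choose a set $A_j\subseteq X_j(w)$ of $K$ points of equal height, and let $-e_j$ be this height. Choose also $z_j\in Z_j(w)$, with exponent $-H_w(z_j)$. This defines a test. By Lemma 2 every tuple in $A_1\times\dots\times A_h$ passes it, so the empty tuple is rich.

Take $G$ from Lemma 4, and let $\tau$ be a longest rich tuple with no member in $G$. Its length is less than $h$, by Lemma 4. By maximality $E(\tau)\subseteq G$, which gives (i).

Otherwise Lemma 3 applies to every such $C$. Each part $X^j$ is either apart from $Z$ or has fewer than $(b+1)K$ points. Delete the parts of the second kind. The points of $Y$ in a cell not opposed to $C'$ are already apart from $Z$. Lemma 1(a) now gives (ii). □

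**Proof of Theorem 1:** We first show that step 2 always succeeds. Walk down from the root, calling all occupied negative cells *untreated* at the start. Suppose we are at a node $Y$ of depth $i$, and alternative (i) of Lemma 5 holds with $K=K_{i+1}$ for some untreated cell. Then move to the corresponding child and call that cell treated. There are fewer than $3^q$ such cells, so the walk stops at a node $Y$ of some depth $i<3^q$.

The nodes on the walk are nested, so $Y$ is apart from the examples in every treated cell. Alternative (ii) holds for every untreated cell. By Lemma 1(a), deleting at most $\kappa K_{i+1}$ points makes $Y$ $d$-apart from $N$, for a constant $d$ depending only on $q$. Since $Y$ has $K_i/M=2\kappa K_{i+1}$ blocks, some block contains no deleted point. The linear program for this block is feasible.

The hypothesis is therefore consistent with the sample, and uses at most $m/M+K_0$ polynomials. Take $m=MK_0$, so that this number is at most $2K_0$. By the bounds in Section 2.2, it suffices that $M$ exceed a constant multiple of
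$$\frac1\epsilon\Big((n+1)^d\log(6K_0)\log\frac2\epsilon+\log\frac2\delta\Big).$$
Since $\log K_0=O(\log(bM))$, a polynomial value of $M$ will do. Then $m$, the size of each tree and the running time are all polynomial. □

## 6 Learning From an Unreliable Cell Teacher

Lemma 4 fails for a teacher who can give different answers within one cell. We now show that, after a suitable choice of coordinate, a constant fraction of some set of measurements must still be accurate.

A *probe* $\pi$ consists of $h\le q$ negative examples with exponents, and $h-1$ positive examples, called *helpers*, with upper bounds on their exponents. For $x\in P$, consider all blends of these points and $x$ that respect the given exponents and bounds. The *reading* $\pi(x)$ is the least exponent of $x$ in such a blend that the teacher calls positive. It is $\infty$ if there is no such blend. There are $(mb)^{O(1)}$ probes.

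A *panel* is a sequence of $T=\lceil8q\ln(2m)\rceil$ probes. The *list* of $x$ under a panel is the set of finite values that at least $T/(4qc)$ of its probes read on $x$. A list has at most $4qc$ elements. The algorithm is as follows, for a suitable constant $d$.

> For each sequence of $9^qq$ panels, group the positive examples so that two are together exactly when they have the same list under every panel. For each group, look for a polynomial of degree at most $d$ that is positive on the group and negative on $N$. If every group has one, stop and output the hypothesis that predicts positive when one of these polynomials is positive.

**Theorem 2** *For every constant $q$, this algorithm PAC-learns from an unreliable cell teacher. It uses a polynomial number $m$ of examples, polynomially many queries, and time $(mnb)^{O(\log m)}$. Its hypothesis has polynomial size.*

Fix opposed cells $C$ and $C'$, and let $X=P\cap C$ and $Z=N\cap C'$. Say that a panel *serves* $(j,w)$ if the list of every $x\in X_j(w)$ contains a value within $c$ of $-H_w(x)$.

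**Lemma 6** *If all the sets $X_j(w)$ and $Z_j(w)$ are nonempty, then for some $j$ there is a panel that serves $(j,w)$.*

**Proof:** Write $H=H_w$. Fix $z_j\in Z_j(w)$, with exponents $-H(z_j)$. Call a probe *accurate* on $x$ if
$$-H(x)-c<\pi(x)\le-H(x)+c.$$

Take any tuple with $x_j\in X_j(w)$ for all $j$. For $0\le i\le h$, let $S_i$ be the statement that the teacher calls positive some blend of the $z_j$ and $x_j$ in which the exponent of $x_j$ is at most $-H(x_j)+c$ for $j\le i$, and at most $-H(x_j)-c$ for $j>i$. By Lemma 2, $S_0$ is false and $S_h$ is true.

Let $\pi_i$ be the probe whose helpers are the $x_j$ with $j\ne i$, with bounds $-H(x_j)+c$ for $j<i$ and $-H(x_j)-c$ for $j>i$. This probe does not depend on $x_i$. If $S_{i-1}$ is false and $S_i$ is true, then $\pi_i$ is accurate on $x_i$. So for every tuple, some $\pi_i$ is accurate on $x_i$.

We claim that there is a $j$ with the following property: for every distribution on $X_j(w)$, some probe is accurate with probability at least $1/h$. Otherwise, choose a counterexample distribution for each $j$, and draw $x_1,\dots,x_h$ independently from these distributions. Each $\pi_i$ is then accurate on $x_i$ with probability less than $1/h$. With positive probability none is accurate, contradicting the previous paragraph.

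For this $j$, the minimax theorem gives a distribution on probes that is accurate on each $x\in X_j(w)$ with probability at least $1/q$. Draw $T$ probes from it. By the Chernoff bound, the probability that fewer than $T/(2q)$ are accurate on a given $x$ is at most $e^{-T/(8q)}\le1/(2m)$. So some panel has at least $T/(2q)$ accurate probes for every $x\in X_j(w)$. Accurate readings on $x$ take at most $2c$ values, so one of them is on the list of $x$. □

**Proof of Theorem 2:** For each pair of opposed cells, declare $j$ settled at $w$ if $X_j(w)$ is empty, or $Z_j(w)$ is empty, or some panel serves $(j,w)$. By Lemma 6, Lemma 3 applies. For each $j$, select a panel that serves $(j,w^j)$ if there is one. Over all pairs we select at most $9^qq$ panels, so some sequence tried by the algorithm contains them all. Let $Y$ be one of the groups for that sequence.

Consider a pair of opposed cells and a nonempty part $X^j$. If $Z_j(w^j)$ is empty, then $X^j$ is apart from $Z$. Otherwise a selected panel serves $(j,w^j)$, and all points of $Y$ have the same list under it. For each $x\in Y\cap X^j$, this list contains a value $v$ such that
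$$|a_j(x)+w^j_j+v|\le c+5.$$
Thus $a_j$ takes at most $4qc(2c+11)$ values on $Y\cap X^j$. By Lemma 1(c), the points with any one of these values are apart from $Z$.

Pairs of cells that are not opposed are already apart. Lemma 1(a) therefore shows that $Y$ is $d$-apart from $N$, for a constant $d$ depending only on $q$. So the algorithm stops with a consistent hypothesis.

Every sequence of panels yields only $b^{O(1)}$ groups, since each panel allows at most $(2B+2)^{4qc}$ lists. The hypothesis therefore comes from a class of VC-dimension $(nb)^{O(1)}$, and a polynomial $m$ suffices. The number of sequences tried is $(mb)^{O(T)}$, which gives the time bound. □

## 7 Learning With Boundary Queries

We now return to the oracles of [4]. Let $f$ be a function of $k$ halfspaces. Assume that their coefficients and the coordinates of the examples are integers of absolute value at most $2^b$, and that $r>0$ is a ratio of two such integers.

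**Theorem 3** *Fix $k$ and $0<\gamma\le1$, and let the oracle have radius $r$.*

*(a) Suppose $D$ has no mass in the boundary region of radius $(1+\gamma)r$. Then $f$ is learnable from an IBQ oracle in polynomial time. It is learnable from a UBQ oracle with polynomially many examples and queries, in quasi-polynomial time.*

*(b) Suppose $D$ has no mass in the boundary region of radius $34k^{5/2}r$, and $r$ is known. Then $f$ is learnable from a UBQ oracle in polynomial time.*

*(c) Suppose $D$ has no mass within distance $r$ of any of the $k$ hyperplanes. Then $f$ is learnable from a UBQ oracle in polynomial time.*

Let $V$ be the span of the $k$ normal vectors. The boundary region has curved parts, so we first enclose it in a union of cells. The functions we add are used only in the analysis.

**Lemma 7** *Under the assumption of part (a), one can add a constant number of affine functions to the $k$ defining $f$ so that no occupied cell meets the boundary region of radius $r$. The resulting instance has precision $O(nb)$.*

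**Proof:** Choose a polytope $\Gamma\subseteq V$, with a constant number of vertices, that contains the unit ball of $V$ and lies within the ball of radius $1+\gamma/3$. For each nonempty cell $Q$ of the original arrangement, consider the Minkowski sum $Q_\rho=\overline Q+\rho\Gamma$, where $r\le\rho\le(1+\gamma/3)r$.

Since $Q$ is invariant under translation by $V^\perp$, the set $Q_\rho$ contains every point within distance $r$ of $Q$. Conversely, each of its points is within distance $(1+\gamma/3)^2r\le(1+\gamma)r$ of $Q$.

Since $\dim V\le k$, the polyhedron $Q_\rho$ is defined by a constant number of inequalities $\nu\cdot y\le\alpha+\rho\beta$. Here the unit vector $\nu\in V$, the number $\alpha$ and the number $\beta=\max_{y\in\Gamma}\nu\cdot y\ge1$ do not depend on $\rho$. Add all the functions $\nu\cdot y-\alpha-\rho\beta$.

Let $x$ be in the support of $D$, and let $Q$ have the opposite label. Then $x$ violates one of the inequalities of $Q_\rho$. So does every point in the new cell of $x$, and all these points have the label of $x$. Hence that cell misses the boundary region of radius $r$.

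There are $2^{O(nb)}$ possible examples, and each lies on a given added hyperplane for only one value of $\rho$. Choose $\rho$ at distance at least $2^{-O(nb)}$ from all these values. Each added function then has magnitude at least $2^{-O(nb)}$ on every example, and varies by at most $2^{b+1}\sqrt n$ between examples. Rescaling it so that its least magnitude on an example is $1$ gives precision $O(nb)$. □

**Proof of Theorem 3:** (a) For the cells of Lemma 7, an IBQ oracle is an incomplete cell teacher and a UBQ oracle is an unreliable one. Apply Theorems 1 and 2.

(b) We convert lies into abstentions. Draw a vector $g$ with independent Gaussian coordinates of standard deviation $8kr$. The probability that $|\nu\cdot g|\le2r$ for one of the $k$ unit normals $\nu$ is less than $1/5$. By Markov's inequality, the projection of $g$ on $V$ is longer than $16k^{3/2}r$ with probability at most $1/4$. So with probability at least $1/2$ neither event occurs, even after $g$ is rounded to $O(b+\log n)$ bits. Assume that this is the case.

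Let $\tilde f(y)$ be the majority of the labels $f(y+ig)$ for $i=-k,\dots,k$. This is a function of $k(2k+1)$ halfspaces. To answer a query $y$, ask the oracle about these $2k+1$ points. Return the common answer if all the answers agree, and "don't care" otherwise.

Each original hyperplane is within distance $r$ of at most one of the points. So at least $k+1$ answers are correct, and a unanimous answer equals $\tilde f(y)$. Moreover, suppose $y$ is outside the boundary region of $f$ of radius $r'=17k^{5/2}r$. Then all $2k+1$ points have the label $f(y)$ and lie outside the boundary region of radius $r$. The answer is then $f(y)=\tilde f(y)$.

Apply the construction of Lemma 7 with radius $r'$ and $\gamma=1$, and add the functions defining $\tilde f$. We have simulated an incomplete cell teacher for $\tilde f$, which equals $f$ on the support of $D$. Theorem 1 applies. We try $\lceil\log(2/\delta)\rceil$ independent vectors $g$ on one sample, and keep any run that completes with a consistent hypothesis. The VC bound holds uniformly over all such hypotheses.

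(c) Let $v_j$ be the signed distance to the $j$th hyperplane. Use the $q=5k$ functions $v_j$, $v_j\pm r$ and $v_j\pm8r$, suitably rescaled. For an example $x$, the numbers $v_j(x)^2-r^2$ and $v_j(x)^2-64r^2$ are rationals of $O(b+\log n)$ bits, so the precision is $O(b+\log n)$. The oracle is correct on every occupied cell.

The proof of Theorem 1 used the teacher's honesty only at the end of Lemma 4, so it suffices to reprove that lemma. Call $j$ *near* if $|v_j|\le8r$ on $C'$, and *far* otherwise. Enlarge $G$ by adding every $x\in P$ such that

- for some near $j$, the sign of $v_j(x)$ is opposite to the sign of $v_j$ on $C'$; or
- for some far $j$, we have $|v_j(x)|\le2r$.

For near $j$, the values of $|v_j|$ on $C'$ lie in $(r,8r]$, which is a union of three intervals of ratio $2$. So Lemma 1(c) applies to the first kind of point, with the roles of the two sets exchanged. Lemma 1(b), with $u'=1$ and $\theta=8r$, applies in the same way to the second kind. Thus $G$ is still apart from $N\cap C'$.

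Take a tuple with no member in $G$. The proof of Lemma 4 gives an upper and a lower blend that lie in the same cell. We show that each of them has $|v_j|>r$ for all $j$.

If $j$ is near, then all the averaged points lie on the same side of hyperplane $j$, at distance more than $r$. So does their average.

If $j$ is far, then all the averaged points have $|v_j|>2r$. Write $v_j$ at the blend as $\pm(A-A')$, where $A\ge A'\ge0$ are the normalized contributions of the two signs. Then $A+A'>2r$. The proof of Lemma 4 showed that $A'\le A/8$. Therefore $A-A'\ge\frac79(A+A')>r$.

Both blends are thus answered correctly. They have the same label, so the tuple does not pass. □

## 8 Concluding Remarks

We have shown that every function of a constant number of halfspaces can be learned from a teacher who knows only the activation patterns present in the data. The learner uses a fixed set of averages of its examples, and never reconstructs the hyperplanes.

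Three limitations remain. First, our running time for a teacher who lies is quasi-polynomial in Theorem 2 and Theorem 3(a). The only superpolynomial step is the search for the panels, and we do not know whether it can be avoided. Second, we do not handle $\gamma=0$ in Theorem 3(a), which is the exact setting of [4]. Examples may then hug a curved part of the boundary region, and Lemma 7 can fail. Third, the exponents in our bounds grow rapidly with the number of halfspaces, and we have not tried to optimize them.
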